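\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\DeclareMathOperator{\rank}{rank}
\newtcolorbox[auto counter]{resultbox}[1]{colback=gray!5,colframe=gray!50,
  colbacktitle=gray!20,coltitle=black,boxrule=0.4pt,fonttitle=\bfseries,
  title={Result~\thetcbcounter: #1}}

\title{\emph{Found in Summation}:\\ A One-Identity Proof of the Gradient Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model with $V$ tokens and hidden dimension $D$ can only move its logits by a matrix of rank at most $2D$. Godey and Artzi proved that the logit gradient has rank at least $\min(m,V-1)$, where $m$ counts the tokens that are the sole observed continuation of some context. Their proof extracts a square submatrix and treats two cases, one by Gershgorin's circle theorem and one by the rank of a graph Laplacian. We prove the same bound with a single identity, obtained by summing a supposed linear dependence over the tokens whose coefficients are positive. The proof takes five sentences, has no case distinction, and invokes no auxiliary theorem. We also recover their mini-batch bound, without its connectivity and near-convergence hypotheses, and their bound on the update residual.
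\end{abstract}

\section{Introduction}\label{sec:intro}

The head of a language model (LM) turns $D$ features into $V$ logits, with $V$ typically far larger than $D$. \citet{godey2026} observed that this constrains training: every logit update has low rank, whereas the gradient of the loss with respect to the logits has high rank. The first fact is immediate. The second is their Proposition~A.5, which they single out as their main theoretical contribution.

Their argument reduces this proposition to two theorems of matrix analysis, according to whether or not the selected tokens exhaust the vocabulary. We show that neither theorem is needed. It is enough to know that a softmax gives every nonempty proper set of tokens a probability strictly between $0$ and $1$.

This paper contributes:
\begin{itemize}
  \item A five-sentence proof of the rank bound at full strength, starting from the definition of linear independence (Appendix~\ref{proof:rank});
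  \item The mini-batch bound as a special case, valid at every stage of training;
  \item A self-contained derivation of the residual bound, including its strict inequality and the exact condition under which it is positive.
\end{itemize}

\section{Theoretical Overview}\label{sec:overview}

This section explains the idea. Formal statements are in Appendix~\ref{app:theory}, and proofs are in Appendix~\ref{app:proofs}.

\paragraph{Problem Setup}
The data contain $C$ distinct contexts. Hidden states $H\in\mathbb{R}^{C\times D}$ and a head $W\in\mathbb{R}^{V\times D}$ give logits $HW^\top$, whose row-wise softmax is $P$. Row $i$ of $\tilde N\in\mathbb{R}^{C\times V}$ is the empirical next-token distribution of context $i$. When this row is one-hot at a token $y$, we call $y$ the \emph{label} of the context. The cross-entropy loss has logit gradient $F(P-\tilde N)$, where $F$ is the diagonal matrix of context frequencies. These frequencies are positive, so the gradient has the same rank as $P-\tilde N$.

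\subsection{Rank: Errors on Distinct Labels Cannot Cancel}

\begin{resultbox}{(informal; Proposition~\ref{prop:rank})}
Any $V-1$ or fewer contexts with distinct labels have linearly independent prediction errors. With $m$ distinct labels, the logit gradient therefore has rank at least $\min(m,V-1)$.
\end{resultbox}

Split the vocabulary into two nonempty parts, and ask whether the next token lies in the first part $S$. For a labeled context, the data answer $1$ or $0$, and the model answers with a probability strictly in between. The sign of the error is thus decided by the label alone. When the labels are distinct, we can choose $S$ so that these signs match the coefficients of any given linear combination. All terms then point the same way, and they cannot cancel.

\subsection{Mini-Batches and Updates Follow}

\begin{resultbox}{(informal; Corollaries~\ref{cor:sgd} and~\ref{cor:residual})}
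The same bound holds within every mini-batch, for all parameter values. Once it exceeds $2D$, no rescaling of a logit update matches the prediction error, and the tail singular values bound the gap from below.
\end{resultbox}

A mini-batch is itself a dataset, so it needs no separate argument. The claim about updates is the usual passage from rank to low-rank approximation.

\section{Related Works \& Discussion}\label{sec:rw}

\paragraph{The Gradient Bottleneck}
\citet{yang2018} identified the rank of the head as a limit on expressivity. The results on gradient rank are due to \citet{godey2026}, whose Appendix~B.2 is the only earlier proof we know. It selects rows and columns, arranges the labels on the diagonal, and computes the signs and row sums of the resulting square matrix. If a column was deleted, this matrix is strictly diagonally dominant and Gershgorin's theorem applies. Otherwise, the proof appeals to the rank of the Laplacian of a complete graph, which here is weighted and directed.

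\paragraph{Diagonal Dominance}
One could shorten that proof by always keeping at most $V-1$ labels, which removes the Laplacian case. One would still have to build the square submatrix, check dominance, and prove the L\'evy--Desplanques theorem that dominance implies invertibility. The usual proof of that theorem picks a largest coordinate of a null vector and applies the triangle inequality \citep[see][]{taussky1949}. Our proof omits all of these steps: it works on whole rows and compares no magnitudes, only signs.

\paragraph{Sign Arguments}
Our ingredients are classical. Splitting a dependence by the signs of its coefficients is the device of \citet{radon1921}, familiar from the upper bound on the VC dimension of halfspaces. Summing balance equations over a set of states is standard for Markov chains \citep[Chapter~1]{kelly1979}. \citet{zhao2020} and \citet{dang2021} recover training labels from the fact that the logit gradient of one example is negative exactly at its label. We apply this sign rule to sets of tokens. What we add is the observation that these devices together prove the rank bound outright.

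\paragraph{Discussion \& Implications}
Because the proof uses only signs, it applies to good and bad models alike, and high rank alone says nothing about how well a model trains. Whether the bottleneck slows learning is a separate question, on which \citet{godey2026} and \citet{murugan2026} draw different conclusions from their experiments.

\section{Conclusion}

The logit gradient has high rank because prediction errors on distinct labels cannot cancel. One sum over a set of tokens shows this, for full datasets and for mini-batches.

\begin{thebibliography}{9}

\bibitem[Dang et~al.(2021)]{dang2021}
T.~Dang, O.~Thakkar, S.~Ramaswamy, R.~Mathews, P.~Chin, and F.~Beaufays.
Revealing and protecting labels in distributed training.
In \emph{NeurIPS}, 2021. arXiv:2111.00556.

\bibitem[Eckart and Young(1936)]{eckart1936}
C.~Eckart and G.~Young.
The approximation of one matrix by another of lower rank.
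\emph{Psychometrika}, 1:211--218, 1936.

\bibitem[Godey and Artzi(2026)]{godey2026}
N.~Godey and Y.~Artzi.
Lost in backpropagation: The LM head is a gradient bottleneck.
arXiv:2603.10145, 2026.

\bibitem[Kelly(1979)]{kelly1979}
F.~P. Kelly.
\emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem[Murugan(2026)]{murugan2026}
A.~Murugan.
Does the LM head create a harmful gradient bottleneck? A causal test.
arXiv:2608.16671, 2026.

\bibitem[Radon(1921)]{radon1921}
J.~Radon.
Mengen konvexer K\"orper, die einen gemeinsamen Punkt enthalten.
\emph{Mathematische Annalen}, 83:113--115, 1921.

\bibitem[Taussky(1949)]{taussky1949}
O.~Taussky.
A recurring theorem on determinants.
\emph{American Mathematical Monthly}, 56:672--676, 1949.

\bibitem[Yang et~al.(2018)]{yang2018}
Z.~Yang, Z.~Dai, R.~Salakhutdinov, and W.~W. Cohen.
Breaking the softmax bottleneck: A high-rank RNN language model.
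In \emph{ICLR}, 2018.

\bibitem[Zhao et~al.(2020)]{zhao2020}
B.~Zhao, K.~R. Mopuri, and H.~Bilen.
iDLG: Improved deep leakage from gradients.
arXiv:2001.02610, 2020.

\end{thebibliography}

\appendix

\section{Theoretical Analysis}\label{app:theory}

\subsection{Rank of the Prediction Error}

\begin{proposition}[Proof in Appendix~\ref{proof:rank}]\label{prop:rank}
Let $P,\tilde N\in\mathbb{R}^{C\times V}$ be row-stochastic, with all entries of $P$ positive. Let $m$ be the number of tokens $y$ such that some row of $\tilde N$ is one-hot at $y$. Then
\[
\rank(P-\tilde N)\;\ge\;k:=\min(m,V-1).
\]
\end{proposition}

This is Proposition~A.5 of \citet{godey2026}, where $m$ and $k$ are written $|\mathcal{C}^{uu}|$ and $\mathcal{D}^u(N)$.

\paragraph{Sharpness}
The rows of $P-\tilde N$ sum to zero, so the rank never exceeds $V-1$. If $P$ is uniform and every row of $\tilde N$ is one-hot, then $P-\tilde N$ has only $m$ distinct rows, and its rank is exactly $k$.

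\paragraph{Normalization}
The original statement writes $P\in(0,1)^{C\times V}$. That its rows sum to one is part of the original setup and is used in the original proof. This condition cannot be dropped. For $C=V\ge5$, take $\tilde N=I$ and $P_{ij}=I_{ij}+\big((i-j)^2-\tfrac12\big)/V^2$. All entries of $P$ lie in $(0,1)$, yet $\rank(P-\tilde N)\le3$.

\subsection{Stochastic Gradient Descent}

For a batch $\mathcal{B}$, let $P_{\mathcal{B}}$ hold the softmax outputs on its contexts, and let $\tilde N^{\mathcal{B}}$ hold their in-batch next-token distributions.

\begin{corollary}\label{cor:sgd}
Suppose that $n$ contexts each have a single continuation in $\mathcal{B}$, and that these continuations are distinct. Then, for all model parameters,
\[
\rank(P_{\mathcal{B}}-\tilde N^{\mathcal{B}})\ge\min(n,V-1).
\]
\end{corollary}

\begin{proof}
Softmax outputs are positive, so Proposition~\ref{prop:rank} applies to $P_{\mathcal{B}}$ and $\tilde N^{\mathcal{B}}$, with $m\ge n$.
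\end{proof}

Proposition~A.7 of \citet{godey2026} reaches this conclusion under three further hypotheses: the contexts have several continuations in the full dataset, an associated graph is connected, and the predictions are close to the data distribution. All three can be omitted.

\subsection{The Update Residual}

Let $E=P-\tilde N$, with singular values $\varsigma_1\ge\dots\ge\varsigma_V$, padded with zeros if $C<V$. A gradient step of size $\eta>0$ changes the head to $W'=W-\eta E^\top FH$. We allow the new hidden states $H'\in\mathbb{R}^{C\times D}$ to be arbitrary, and set
\[
\Delta=\frac{H'W'^\top-HW^\top}{\eta},
\qquad
\rho=\Big(\sum_{i=2D+1}^{k}\varsigma_i^2\Big)^{1/2}.
\]

\begin{corollary}[Proof in Appendix~\ref{proof:residual}]\label{cor:residual}
\leavevmode
\begin{enumerate}
\item[(i)] For every real $\lambda$, $\|\lambda\Delta-E\|_F\ge\rho$. Moreover, $\rho>0$ if and only if $k>2D$.
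\item[(ii)] If $k>D$, then $\|\Delta-E\|_F>\rho$.
\end{enumerate}
\end{corollary}

This gives Proposition~A.6 of \citet{godey2026}, with one necessary correction. That statement also asserts $\rho>0$ whenever $k>D$, but the sum is empty for $k\le2D$. Applied to a batch with $k=V-1>2D$, the corollary gives their Corollary~A.8.

\section{Proofs}\label{app:proofs}

\subsection{Proposition~\ref{prop:rank}}\label{proof:rank}

\begin{proof}
Choose $k$ rows of $\tilde N$ that are one-hot at distinct tokens $y_1,\dots,y_k$, and number them $1,\dots,k$. Suppose that $\sum_{i=1}^k a_i(\tilde N_i-P_i)=0$ for some nonzero $a\in\mathbb{R}^k$. After negating $a$ if necessary, the set $S=\{y_i : a_i>0\}$ is nonempty. Since $|S|\le k<V$, each probability $p_i=\sum_{y\in S}P_{iy}$ lies strictly between $0$ and $1$. Summing the supposed relation over the coordinates in $S$ gives the contradiction
\[
0\;=\;\sum_{i:\,a_i>0}a_i\,(1-p_i)\;+\sum_{i:\,a_i<0}(-a_i)\,p_i\;>\;0. \qedhere
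\]
\end{proof}

\subsection{Corollary~\ref{cor:residual}}\label{proof:residual}

\begin{proof}
We start with the standard projection argument for the bound of \citet{eckart1936}, keeping its remainder term. Let $M\in\mathbb{R}^{C\times V}$ have rank $r$, and let $\Pi$ be the orthogonal projector onto $\ker M$. Let $v_1,\dots,v_V$ be orthonormal right singular vectors of $E$. The weights $t_i=\|\Pi v_i\|^2$ lie in $[0,1]$ and sum to $V-r$, so
$\|E\Pi\|_F^2=\sum_i t_i\varsigma_i^2\ge\sum_{i>r}\varsigma_i^2$.
Since $M\Pi=0$, Pythagoras' theorem gives
\begin{equation}\label{eq:projection}
\|M-E\|_F^2\;\ge\;\sum_{i>r}\varsigma_i^2+\|(M-E)(I-\Pi)\|_F^2 .
\end{equation}
We have $\rank(\lambda\Delta)\le2D$, and Proposition~\ref{prop:rank} gives $\varsigma_i>0$ for all $i\le k$. This proves (i).

For (ii), take $M=\Delta$, so that $r\le 2D$. If $r\le D$, the sum in \eqref{eq:projection} contains $\varsigma_{D+1}^2>0$ in addition to the terms of $\rho^2$, and we are done.

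If $r>D$, the row space of $\Delta$ contains a vector $v\ne0$ with $W'^\top v=0$, that is, $W^\top v=\eta H^\top FEv$. The vector $u=\Delta v$ is then nonzero and equals $-HH^\top FEv$. If $Ev=u$, we would get
\[
0<u^\top Fu=-\|H^\top Fu\|^2,
\]
which is impossible. Hence $(\Delta-E)v\ne0$. As $v=(I-\Pi)v$, the last term of \eqref{eq:projection} is positive, which proves (ii).
\end{proof}

\end{document}
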